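\documentclass[10pt, twocolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Bbar{\overline{B}}
\def\Eent{\mathcal{E}_{\rm ent}}
\def\Epub{\mathcal{E}_{\rm pub}}
\def\half{\tfrac12}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Entangle the Ballots: \\ How a Secret Vote Can Outperform Every Roll Call}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a team can decide more accurately by secret ballot than by
any classical roll call if its members share quantum entanglement in
advance. The agents observe conditionally iid classical signals,
exchange no information, and cast one-bit votes that are counted by an
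$L$-out-of-$N$ rule. For every signal model with a regular
log-likelihood ratio, one qubit per agent gives a strictly larger error
exponent than sequential public voting with any fusion rule. For weak
Gaussian signals and equally likely hypotheses, we find how close a vote
can come to pooling the signals: the least excess error probability is
of order exactly $N^{-1/3}$. Simple majority attains this order, and no
quota, shared state, or local measurement in any finite dimension
improves it.
\end{abstract}

\section{Introduction}

Picture a jury whose members examine separate pieces of evidence and
then drop yes-or-no ballots into a box. One expects a roll call to be at
least as accurate, since jurors who hear the earlier votes are free to
ignore them. That argument assumes that each secret ballot is determined
by the juror's evidence and a plan agreed beforehand. Secrecy asks for
less: only that no juror learn anything about the evidence of the
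others. Jurors who measure parts of an entangled state meet this
requirement. We ask how accurate their vote can be.

The comparison of secret and public ballots in this setting is due to
Rhim and Goyal~\cite{RG12,RG14}. Under assumptions on the optimal
thresholds, they find that identical agents voting under an
$L$-out-of-$N$ rule gain nothing from seeing earlier votes. Dekel and
Piccione~\cite{DP00} prove a related statement about equilibria. Large
teams face a barrier that is common to both procedures. The best error
exponent of secret voting is the Chernoff information of the best
one-bit quantizer~\cite{Tsitsiklis88}, and showing each agent the
earlier votes does not raise it~\cite{Tay12,Hayashi09}. With weak
Gaussian signals, voting retains a fraction $2/\pi$ of the
signal-to-noise ratio (SNR). Kipnis and Duchi~\cite{KD19} show, for
estimation, that sequential adaptation cannot improve this fraction.

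Entanglement is known to help in other distributed tasks.
Grover~\cite{Grover97} estimates a mean from one-bit messages, using a
receiver that computes their parity. Deshpande and Kulkarni~\cite{DK22}
exhibit team decision problems with a quantum advantage. Jung, Nam, and
Lee~\cite{JNL26} improve error exponents under a local privacy
constraint, using entanglement between the users and the server. The
physical effect closest to ours is spin squeezing~\cite{KU93}, which
reduces the fluctuation of a sum of binary measurements and remains
useful under independent phase noise~\cite{UK01}.

In our problem the fusion center holds no quantum system and can only
compare a count with a quota. We obtain two results.

The first is that the one-bit Chernoff barrier is broken for every
regular signal model, including Gaussian signals at every SNR. It is
enough for agents whose signals fall very near the classical threshold
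to consult their qubits. This makes each vote slightly less informative,
but it also makes the doubtful votes negatively correlated. The gain
outweighs the loss by a logarithmic factor that we can make as large as
we please.

The second is the exact order of the loss that remains when signals are
weak. The scheme that attains it is squeezed phase
estimation~\cite{UK01} with a sine-shaped state~\cite{BW00}; what is new
is the converse, which covers all states and measurements. We show that
in a nearly optimal vote each ballot must resemble a fair coin, and that
this limits how tightly the count can be held at the quota.

Section~\ref{sec:Model} defines the two voting procedures.
Section~\ref{sec:Fixed} treats error exponents, and
Section~\ref{sec:Weak} treats weak signals.
Section~\ref{sec:Conclusion} interprets the results and states what is
left open.

\section{The Formal Model} \label{sec:Model}

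A hypothesis $H\in\{0,1\}$ has positive prior probabilities $p_0,p_1$.
Agents $1,\ldots,N$ observe signals $Y_i$ that are iid given $H$. We
assume that the log-likelihood ratio of a signal has a finite second
moment under both hypotheses. Agent $i$ casts a vote $v_i\in\{-1,+1\}$,
and $S$ denotes the number of $+1$ votes. The $L$-out-of-$N$ rule
decides 1 when $S\ge L$. With positive costs $c_{10},c_{01}$, its Bayes
risk is
\[
 R=c_{10}p_0\,\P_0\{S\ge L\}+c_{01}p_1\,\P_1\{S<L\},
\]
where the subscript $h$ on $\P_h$ or $\E_h$ conditions on $H=h$.

Two scenarios will be compared.
\begin{itemize}
\item[1)] \emph{Public voting.} The agents vote once each, in order. A
vote may depend on the agent's signal, all earlier votes, and shared
randomness. We allow \emph{any} fusion rule here, and write
$R_{\rm pub}(N)$ for the infimum of the risk. Ordinary secret voting is
a special case.
\item[2)] \emph{Entangled secret voting.} Agent $i$ holds a
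finite-dimensional quantum system. The joint state is a unit vector
$\psi$ that does not depend on $H$ or the signals. On seeing $y$, the
agent measures a Hermitian operator $B_i(y)$ on her own system, with
$B_i(y)^2=I$, and votes the outcome. Fusion is by an $L$-out-of-$N$
rule. We write $R_{\rm ent}(N)$ for the infimum of the risk over $L$,
the dimensions, $\psi$, and the measurable maps $B_i$.
\end{itemize}
Mixed states and general two-outcome measurements reduce to Scenario 2
by enlarging the systems.

In Scenario 2 the law of the votes given the signals is
\begin{equation}
 \P\{v\mid y\}=\Big\langle\psi,\ \bigotimes_{i=1}^N
 \frac{I+v_iB_i(y_i)}{2}\,\psi\Big\rangle. \label{eq:Born}
\end{equation}
Summing over $v_i$ removes $y_i$ from this formula. Thus the outcomes
seen by any group of agents tell them nothing further about the signals
of the rest, or about $H$.

We will often use a second description of the votes. When the signals
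are independent, averaging \eqref{eq:Born} replaces $B_i(y_i)$ by
$\Bbar_i=\E B_i(Y_i)$. These operators commute. Let $b\in[-1,1]^N$ be
the random vector of eigenvalues obtained by measuring all of them in
the state $\psi$. Then the votes have the same law as if we first drew
$b$ and then drew \emph{independent} votes with means $b_i$. The
conditional variance of $\sum_iv_i$ is
\begin{equation}
 V=\textstyle\sum_i(1-b_i^2). \label{eq:V}
\end{equation}

We write $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$
and $Z=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$, so
that $(aX+cZ)^2=(a^2+c^2)I$. The standard normal density and
distribution function are $\phi$ and $\Phi$.

\section{Fixed Signals} \label{sec:Fixed}

Fix the signal model and let the team grow. Define
\begin{align*}
 \Epub&=\limsup_{N\to\infty}-\tfrac1N\log R_{\rm pub}(N),\\
 \Eent&=\liminf_{N\to\infty}-\tfrac1N\log R_{\rm ent}(N).
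\end{align*}
A one-bit quantizer that outputs $+1$ with probability $a_h$ under $H=h$
has Chernoff information $-\log\min_{0\le s\le1}J$, where
\[
 J=a_0^{1-s}a_1^s+(1-a_0)^{1-s}(1-a_1)^s.
\]
Let $C_1$ be its supremum over all quantizers, randomized or not. The
following barrier is known~\cite{Tay12,Hayashi09}; we include the usual
change-of-measure proof.

\begin{lemma} \label{lem:Public}
$\Epub\le C_1$.
\end{lemma}
\begin{IEEEproof}
Condition on the shared randomness. After a given history, let
$\pi_0,\pi_1$ be the laws of the next vote under the two hypotheses. Let
$q\propto\pi_0^{1-s}\pi_1^s$ with the minimizing $s$. Then both
Kullback--Leibler divergences of $q$ from $\pi_0$ and $\pi_1$ equal the
Chernoff information, which is at most $C_1$. Also
$q\le e^{C_1}(\pi_0+\pi_1)$, so the variance of $\log(q/\pi_h)$ under
$q$ is at most
$e^{C_1}\sum_v(\pi_0+\pi_1)\log^2(\pi_1/\pi_0)$.
Since $(1+t)\log^2t$ is convex, this sum is at most the corresponding
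finite quantity for the unquantized signal.

Let $Q$ be the law of the vote sequence generated by the kernels $q$. By
Chebyshev's inequality for martingales, with $Q$-probability at least
$1/2$ we have $\log(Q/\P_h)\le NC_1+O(\sqrt N)$ for both $h$. Hence
$\sum_v\min_h\P_h\{v\}\ge\half e^{-NC_1-O(\sqrt N)}$, uniformly over
strategies. The risk of any fusion rule is at least a constant times
this sum.
\end{IEEEproof}

For entangled ballots, the role of $J$ is played by the weighted
geometric mean of positive definite matrices~\cite{Bhatia07},
\[
 G_0\#_sG_1=G_0^{1/2}\big(G_0^{-1/2}G_1G_0^{-1/2}\big)^sG_0^{1/2}.
\]
The next proof borrows the device of counting the eigenvalues of a
tensor power from quantum hypothesis testing~\cite{Hayashi02}, where
geometric means have also been used~\cite{MSW22}.

\begin{theorem} \label{thm:Mean}
Let $B(y)$ be any measurement rule on $\mathbb{C}^k$, and put
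$M_h=\half(I+\E_hB(Y))$. Let $z_0>1>z_1>0$ and $s\in(0,1)$ satisfy
$z_0^{1-s}z_1^s=1$, and put $G_h=I+(z_h-1)M_h$. Then
\[
 \Eent\ge-\log\lambda_{\min}(G_0\#_sG_1).
\]
Every smaller exponent is achieved with entanglement confined to groups
whose size does not depend on $N$.
\end{theorem}
\begin{IEEEproof}
Let $g$ be the least eigenvalue and $\varphi$ a unit eigenvector for it.
We may assume $g<1$. Put $\Gamma=G_0^{-1/2}G_1G_0^{-1/2}$. The matrix
$\Gamma^{\otimes m}$ has at most $n=(m+1)^k$ distinct eigenvalues
$\gamma$. Split $x=(G_0^{1/2}\varphi)^{\otimes m}$ into its components
$x_\gamma$ in the eigenspaces, and put
$\psi_\gamma=(G_0^{-1/2})^{\otimes m}x_\gamma$. These vectors sum to
$\varphi^{\otimes m}$, so one of them has norm at least $1/n$. For that
vector,
\[
 \langle\psi_\gamma,G_h^{\otimes m}\psi_\gamma\rangle
 =\gamma^h\|x_\gamma\|^2,\qquad h=0,1,
\]
and
$\gamma^s\|x_\gamma\|^2\le\langle x,(\Gamma^s)^{\otimes m}x\rangle=g^m$.

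Give a group of $m$ agents the state $\psi=\psi_\gamma/\|\psi_\gamma\|$
and the rule $B$. By \eqref{eq:Born}, their count $S_m$ satisfies
$\E_hz_h^{S_m}=\langle\psi,G_h^{\otimes m}\psi\rangle$. With
$\Lambda_h=\frac1m\log\E_hz_h^{S_m}$, we obtain
\[
 e_m:=-(1-s)\Lambda_0-s\Lambda_1\ge-\log g-\tfrac2m\log n .
\]
Take $m$ large enough that $e_m>0$. Choose $\theta$ so that
$\theta\log z_h-\Lambda_h$ is the same for both $h$. Because
$z_0^{1-s}z_1^s=1$, the common value is $e_m$. Since $\Lambda_0\ge0$ and
$\Lambda_1\ge\log z_1$, we have $0<\theta<1$.

Divide the team into independent groups of size $m$, let any remaining
agents vote $-1$, and take $L=\lceil\theta N\rceil$. By Markov's
inequality, the error probability under $H=h$ is at most
$z_h^{-L}\E_hz_h^S=e^{-Ne_m+O(1)}$. Now let $m\to\infty$.
\end{IEEEproof}

Call the signal model \emph{regular} if, under $H=0$, the log-likelihood
ratio has a density that is continuous and positive on an open interval
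and zero elsewhere. Gaussian signals with different means and a common
variance are regular, as are exponential signals with different rates.

\begin{theorem} \label{thm:Strict}
For every regular signal model, $\Eent>\Epub$. One qubit per agent,
entangled within groups of bounded size, suffices.
\end{theorem}
\begin{IEEEproof}
By sufficiency we may take $Y$ to be the log-likelihood ratio, so its
densities satisfy $f_1(y)=e^yf_0(y)$.

We first describe the best classical quantizer. The function $J$ is
concave in $(a_0,a_1)$. The attainable pairs form the convex hull of
those of the threshold tests and their complements, so threshold tests
suffice. Their Chernoff information is continuous and positive in the
threshold and tends to zero at both ends of the interval. Hence
$J=e^{-C_1}$ for some interior threshold $\lambda$ and some $s\in(0,1)$,
where $a_h=\P_h\{Y>\lambda\}$ and $0<a_0<a_1<1$.

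Put $\theta=a_0^{1-s}a_1^s/J$ and
\[
 z_h=\frac{\theta(1-a_h)}{(1-\theta)a_h},\quad
 c_h=\frac{1-a_h}{1-\theta},\quad
 k_h=\frac{\theta-a_h}{a_h(1-a_h)}.
\]
Direct substitution gives $a_0<\theta<a_1$, $z_0^{1-s}z_1^s=1$, and
$c_0^{1-s}c_1^s=J$. For any measurement rule,
\[
 G_h=c_h(I+W_h),\qquad W_h=k_h(M_h-a_hI).
\]
The derivative of $\log J$ with respect to the threshold vanishes at
$\lambda$. This says that
\begin{equation}
 u:=(1-s)k_0f_0(\lambda)=-sk_1f_1(\lambda)>0. \label{eq:FOC}
\end{equation}

We now perturb the quantizer, using parameters $\rho,\tau>0$. If
$|y-\lambda|>\tau$, let $B(y)=\sgn(y-\lambda)I$. Otherwise let
\[
 B(\lambda+\tau x)=\frac{xX+\rho Z}{\sqrt{x^2+\rho^2}},\qquad|x|\le1.
\]
With $A(x)=\half\big(B(\lambda+\tau x)-\sgn(x)I\big)$, we have
\[
 W_h=\tau k_h\int_{-1}^1f_h(\lambda+\tau x)A(x)\,dx.
\]
Moreover $\int_{-1}^1A(x)\,dx=\zeta Z$, where
\[
 \zeta=\int_0^1\frac{\rho\,dx}{\sqrt{x^2+\rho^2}}
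 =\rho\,\operatorname{arsinh}(1/\rho).
\]
Fix $\rho$ and let $\tau\to0$. By \eqref{eq:FOC},
\[
 (1-s)k_0f_0(y)+sk_1f_1(y)=(1-s)k_0f_0(y)(1-e^{y-\lambda}).
\]
Continuity of $f_0$ therefore gives
\begin{align*}
 (1-s)W_0+sW_1&=-u\tau^2\int_{-1}^1xA(x)\,dx+o(\tau^2),\\
 W_0-W_1&=\frac{u\tau\zeta}{s(1-s)}Z+o(\tau).
\end{align*}
Let $\varphi$ be a unit vector with $X\varphi=\varphi$. Then
\begin{align*}
 -\int_{-1}^1x\langle\varphi,A(x)\varphi\rangle\,dx
 &=\int_0^1x\Big(1-\frac{x}{\sqrt{x^2+\rho^2}}\Big)dx\\
 &\le\int_0^1\frac{x\rho^2}{x^2+\rho^2}\,dx\le\rho\zeta.
\end{align*}
Since $W_h=O(\tau)$, the binomial series in the definition of $\#_s$
gives
\begin{align*}
 J^{-1}(G_0\#_sG_1)&=I+(1-s)W_0+sW_1\\
 &\quad-\tfrac{s(1-s)}2(W_0-W_1)^2+O(\tau^3).
\end{align*}
Evaluating this at $\varphi$ yields
\begin{equation}
 \frac{\lambda_{\min}(G_0\#_sG_1)}{J}\le
 1+u\zeta\tau^2\Big(\rho-\frac{u\zeta}{2s(1-s)}\Big)+o(\tau^2).
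 \label{eq:Gain}
\end{equation}
As $\rho\to0$, $\zeta/\rho\to\infty$. Choose $\rho$ to make the bracket
negative, and then choose $\tau$ small. The least eigenvalue is now
below $J=e^{-C_1}$, and Theorem~\ref{thm:Mean} and
Lemma~\ref{lem:Public} finish the proof.
\end{IEEEproof}

The two terms in the bracket of \eqref{eq:Gain} are the two effects
described in the Introduction. Blurring the threshold costs an amount of
order $\tau^2\rho^2\log(1/\rho)$. Correlating the blurred votes gains an
amount of order $\tau^2\rho^2\log^2(1/\rho)$. The extra logarithm is the
reason that no condition on the SNR is needed.

The improvement found in this way may be small. At low SNR, however, the
whole loss from quantization can be recovered.

\begin{corollary} \label{cor:LowSNR}
For signals with laws $\mathcal N(\pm\mu,1)$,
$\Eent=\half\mu^2-O(\mu^3)$ as $\mu\to0$.
\end{corollary}
\begin{IEEEproof}
Pooling the signals gives exponent $\mu^2/2$, which is an upper bound.
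For the lower bound use
\begin{equation}
 B(y)=\sin(\epsilon y)X+\cos(\epsilon y)Z. \label{eq:Rotate}
\end{equation}
Its means are $\pm aX+cZ$, with $a=e^{-\epsilon^2/2}\sin\epsilon\mu$ and
$c=e^{-\epsilon^2/2}\cos\epsilon\mu$. Take $s=\half$ and
$z_0=1/z_1=(1+t)/(1-t)$. Then $(1-t)G_0$ and $(1+t)G_1$ are
$I-taX\pm tcZ$. The geometric mean of two positive $2\times2$ matrices
with the same determinant is their sum, rescaled to have that
determinant~\cite[Ch.~4]{Bhatia07}. Hence
\[
 \lambda_{\min}(G_0\#_{1/2}G_1)^2
 =\frac{1-t^2e^{-\epsilon^2}}{1-t^2}\cdot\frac{1-ta}{1+ta}.
\]
For $\epsilon=t=\sqrt\mu$ this is $1-\mu^2+O(\mu^3)$. Apply
Theorem~\ref{thm:Mean}.
\end{IEEEproof}

By comparison, agents who vote the signs of their signals obtain
exponent $(2/\pi+o(1))\mu^2/2$.

\section{Weak Signals} \label{sec:Weak}

Corollary~\ref{cor:LowSNR} suggests that a vote can nearly replace the
pooling of weak signals. To measure how nearly, we now hold the total
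SNR fixed. Let $d>0$, let the signals have laws $\mathcal N(\pm\mu,1)$
with $\mu=d/(2\sqrt N)$, and let $c_{10}p_0=c_{01}p_1=\half$. Pooling
gives risk $\Phi(-d/2)$. A majority of sign votes has the larger
limiting risk $\Phi(-\sqrt{2/\pi}\,d/2)$.

\begin{theorem} \label{thm:Rate}
For each $d>0$ there are constants $c,C>0$ such that, for all large $N$,
\[
 cN^{-1/3}\le R_{\rm ent}(N)-\Phi(-d/2)\le CN^{-1/3}.
\]
The upper bound is achieved by simple majority with one qubit per agent.
\end{theorem}

\begin{IEEEproof}[Proof of the upper bound]
Use \eqref{eq:Rotate} with $\epsilon=N^{-1/6}$. Choose an integer
$K\in[N^{1/6},N^{1/6}+2]$ with the parity of $N$, and take $N$ large
enough that $2\le K\le\sqrt N$. Let $e_k$ be the normalized sum of the
basis states in which exactly $k$ qubits have $Z=-1$, and put
\[
 \psi=\sqrt{2/K}\,\sum_{j=1}^{K-1}\sin(\pi j/K)\,e_{(N-K)/2+j}.
\]
Then $\sum_iZ_i$ has mean zero in $\psi$, and $\|\sum_iZ_i\psi\|\le K$.
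The operator $\sum_iX_i$ links $e_k$ to $e_{k+1}$ with coefficient
$\sqrt{(k+1)(N-k)}$, which is at least $N/2$ on the support of $\psi$.
The products of neighboring amplitudes of $\psi$ sum to $\cos(\pi/K)$.
By symmetry among the agents,
\[
 \langle\psi,X_i\psi\rangle\ge\cos(\pi/K),\qquad
 \|(I-X_i)\psi\|\le\pi/K.
\]

Under $H=1$ we have $\Bbar_i=aX_i+cZ_i$, with $a,c$ as in
Corollary~\ref{cor:LowSNR}. Thus $V=N(1-e^{-\epsilon^2})\sim N^{2/3}$ is
deterministic. The sum $T=\sum_ib_i$ satisfies
\begin{align*}
 \E T/\sqrt V&=Na\langle\psi,X_1\psi\rangle/\sqrt V=d/2+O(N^{-1/3}),\\
 \sqrt{\Var T}&\le K+Na\pi/K=O(N^{1/6}).
\end{align*}
Apply the Berry--Esseen theorem given $b$, and then expand $\Phi$ to
second order about $\E T/\sqrt V$:
\begin{align*}
 \P_1\{\textstyle\sum_iv_i>0\}&=\E\,\Phi(T/\sqrt V)+O(V^{-1/2})\\
 &=\Phi(d/2)+O(N^{-1/3}).
\end{align*}
Under $H=0$ the same calculation holds with $-d$ in place of $d$.
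\end{IEEEproof}

The lower bound takes four lemmas. The first two hold for every monotone
fusion rule. Fix such a rule and fix the measurements. Let
$F:[-1,1]^N\to[0,1]$ be the multilinear extension of the rule. Its
partial derivative $F_i$ is nonnegative and does not depend on the $i$th
argument.

From now on $\E_Y$ averages over iid \emph{standard} normal signals,
midway between the hypotheses. We define $\Bbar_i$, $b$, and $V$ for
this law, and $\E$ and $\P$ refer to $b$. Put $U=N^{-1/2}\sum_iY_i$ and
$\kappa=\phi(0)$. The projector for deciding 1 is
$\Pi=F(B_1(Y_1),\ldots,B_N(Y_N))$, while the pooled decision is
$\Pi^*=\mathbf 1\{U>0\}I$. Define
\begin{align}
 D&=\E_Y[U(\Pi^*-\Pi)]=\E_Y[\,|U|(\Pi-\Pi^*)^2]\nonumber\\
 &=\kappa I-N^{-1/2}\textstyle\sum_i\E_Y[Y_iB_i(Y_i)]\,F_i(\Bbar),
 \label{eq:D}
\end{align}
and $\Delta=\langle\psi,D\psi\rangle$. Note that $0\le D\le I$. The two
hypotheses have densities $e^{\pm dU/2-d^2/8}$ relative to the standard
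normal law. Since $U(\Pi^*-\Pi)\ge0$,
\begin{align}
 R-\Phi(-\tfrac d2)
 &=e^{-d^2/8}\,\E_Y\big[\sinh(\tfrac{dU}2)
   \langle\psi,(\Pi^*-\Pi)\psi\rangle\big]\nonumber\\
 &\ge\tfrac d2e^{-d^2/8}\Delta. \label{eq:Excess}
\end{align}
It remains to bound $\Delta$ from below.

We compare the constant and single-agent parts of $\Pi\psi$ with those
of $\Pi^*\psi$ through
\begin{align*}
 \alpha^2&=\E(F(b)-\half)^2,\\
 \beta^2&=\sum_i\E_Y\Big\|(B_i(Y_i)-\Bbar_i)F_i(\Bbar)\psi
 -\frac{\kappa Y_i}{\sqrt N}\psi\Big\|^2.
\end{align*}
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Each lemma
holds for every unit vector $\psi$ and every $N$ above an absolute
constant.

\begin{lemma} \label{lem:Close}
$\alpha^2+\beta^2\lesssim\Delta\log(2/\Delta)+N^{-2}$.
\end{lemma}
\begin{IEEEproof}
Let $g=(\Pi-\Pi^*)\psi$, so that $\|g\|\le1$,
$\E_Y[|U|\|g\|^2]=\Delta$, and $\|\E_Yg\|=\alpha$. The vector
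$g_i=\E_Y[g\mid Y_i]-\E_Yg$ equals
\[
 (B_i(Y_i)-\Bbar_i)F_i(\Bbar)\psi
 -\big(\Phi(Y_i/\sqrt{N-1})-\half\big)\psi.
\]
The last scalar differs from $\kappa Y_i/\sqrt N$ by $O(N^{-3/2})$ in
$L^2$. Hence $\beta^2\lesssim\sum_i\E_Y\|g_i\|^2+N^{-2}$.

Split the agents into two nearly equal halves, and let $A$ be either
half. Given $Y_A$, the variable $U$ is normal with variance at least
$1/3$. So $\E_Y[(|U|+\rho)^{-1}\mid Y_A]\lesssim\log(2/\rho)$ for
$0<\rho\le1$. Orthogonality and the conditional Cauchy--Schwarz
inequality give
\begin{align*}
 \alpha^2+\sum_{i\in A}\E_Y\|g_i\|^2
 &\le\E_Y\big\|\E_Y[g\mid Y_A]\big\|^2\\
 &\lesssim(\Delta+\rho)\log(2/\rho).
\end{align*}
Add the bounds for the two halves and let $\rho\to\Delta$.
\end{IEEEproof}

The next lemma is the central step. If $\beta$ is small, the unit
vectors produced by an agent's measurements lie close to a straight line
as her signal varies. On a sphere, this is possible only within a small
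cap and in a tangent direction.

\begin{lemma} \label{lem:Sphere}
There are events $\mathcal G_i$, determined by $b$, such that
$\frac1N\sum_i\P(\mathcal G_i^c)\lesssim\beta^2$ and
\begin{equation}
 \frac1N\sum_i\E[F_i(b);\mathcal G_i]\lesssim\alpha(\beta+N^{-1/2}).
 \label{eq:Pivot}
\end{equation}
Moreover, $\alpha^2+\beta^2\gtrsim N^{-1/3}$.
\end{lemma}
\begin{IEEEproof}
Fix $i$ and a value of $b_{-i}=(b_j)_{j\ne i}$ of positive probability.
Let $\chi$ be the normalized projection of $\psi$ onto the corresponding
eigenspace. That space is invariant under the operators of agent $i$,
and $F_i(\Bbar)$ is a scalar on it. Define
\begin{gather*}
 r=\sqrt NF_i(b)/\kappa,\qquad w(y)=r(B_i(y)-\Bbar_i)\chi,\\
 \eta_i^2=\E_Y\|w(Y)-Y\chi\|^2,\\
 m_i=\E[b_i\mid b_{-i}]=\langle\chi,\Bbar_i\chi\rangle.
\end{gather*}
The eigenspaces are orthogonal, so
$\frac1N\sum_i\E\eta_i^2=\beta^2/\kappa^2$. Let
$\mathcal G_i=\{\eta_i\le1/10\}$. The first claim is then Markov's
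inequality.

We show that, on $\mathcal G_i$,
\begin{equation}
 |m_i|\le3\eta_i,\quad r\eta_i\ge0.3,\quad
 \Var(b_i\mid b_{-i})\ge\half. \label{eq:Coin}
\end{equation}
The quantity $\E_Y\|w\|^2=r^2(1-\|\Bbar_i\chi\|^2)$ lies in
$[0.81,1.21]$, so $r\ge0.9$. Also
$\E_Y\big|\|w\|^2-Y^2\big|\le2.1\eta_i$. Since $B_i(y)\chi$ is a unit
vector,
\[
 2r\re\langle\Bbar_i\chi,w(y)\rangle+\|w(y)\|^2
\]
does not depend on $y$. Multiply it by any function $\sigma$ with
$|\sigma|\le1$ and $\E_Y\sigma(Y)=0$, and average. This gives
\[
 \big|2rm_i\E_Y[Y\sigma(Y)]+\E_Y[Y^2\sigma(Y)]\big|\le(2r+2.1)\eta_i.
\]
The choice $\sigma(y)=\sgn y$ yields $|m_i|\le3\eta_i$. Next take
$\sigma(y)=\sgn(|y|-q)$, where $q$ is the median of $|Y|$. Then
$\E_Y[Y\sigma]=0$ and $\E_Y[Y^2\sigma]=4q\phi(q)>0.85$, which yields
$r\eta_i\ge0.3$. In particular $r\ge3$, and
\[
 \Var(b_i\mid b_{-i})=\|\Bbar_i\chi\|^2-m_i^2
 \ge1-\tfrac{1.21}9-0.09>\half.
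\]
This proves \eqref{eq:Coin}. As $|m_i|\le1$, we have $|m_i|\le10\eta_i$
everywhere.

Let $\bar b$ and $\bar m$ be the averages of the $b_i$ and the $m_i$.
The variable $b_i-m_i$ is orthogonal to every function of $b_{-i}$.
Hence $\E[(\bar b-\bar m)\bar b]\le1/N$, and
\begin{align*}
 \E(\bar b-\bar m)^2
 &=2\E[(\bar b-\bar m)\bar b]+\E\bar m^2-\E\bar b^2\\
 &\lesssim N^{-1}+\beta^2.
\end{align*}
Because $F$ is affine in each argument, the same orthogonality gives
\[
 \E[(F-\half)(\bar b-\bar m)]
 =\frac1N\sum_i\E[F_i\Var(b_i\mid b_{-i})].
\]
All integrands on the right are nonnegative, by monotonicity. The
Cauchy--Schwarz inequality and \eqref{eq:Coin} now prove
\eqref{eq:Pivot}.

For the last claim we may assume $\beta\le\kappa/15$. Choose $i$
uniformly at random. With probability at least $1/2$ we have
$\eta_i\le\sqrt2\beta/\kappa\le1/10$. On that event \eqref{eq:Coin}
forces $\beta>0$ and $F_i\gtrsim1/(\beta\sqrt N)$. So \eqref{eq:Pivot}
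gives $\alpha\beta(\beta+N^{-1/2})\gtrsim N^{-1/2}$. Either
$\alpha\beta^2\gtrsim N^{-1/2}$ or $\alpha\beta\gtrsim1$, and the claim
follows in both cases.
\end{IEEEproof}

Together the two lemmas give, for large $N$,
\begin{equation}
 N^{-1/3}\lesssim\alpha^2+\beta^2\lesssim\Delta\log(2/\Delta).
 \label{eq:Log}
\end{equation}
To remove the logarithm we use the form of the $L$-out-of-$N$ rule. Put
$\nu=\E(1+V)^{-1/2}$.

\begin{lemma} \label{lem:Count}
For every $L$-out-of-$N$ rule, with
$\mathcal M=\{|F(b)-\half|\le\frac14\}$,
\begin{align}
 \E[(1+V)^{-1/2};\mathcal M]&\lesssim\alpha(\beta+N^{-1/2})+\beta^2,
 \label{eq:Nu}\\
 \beta^2&\lesssim\Delta+\E(1+V)^{-1},\label{eq:Beta}\\
 \alpha^2&\lesssim\Delta+\nu.\label{eq:Alpha}
\end{align}
\end{lemma}
\begin{IEEEproof}
Given $b$, let $S_i$ count the $+1$ votes of the agents other than $i$.
It is a sum of independent Bernoulli variables, so it is unimodal. Its
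variance is at most $V/4$, and $2F_i$ is its mass at $L-1$.

On $\mathcal M$, each of the tails $\{S_i\le L-1\}$ and $\{S_i\ge L-1\}$
has mass at least $1/4$. In one of them, no atom exceeds $2F_i$. By
Chebyshev's inequality, all but $1/8$ of the total mass lies on at most
$1+2\sqrt{2V}$ integers. Thus $F_i\gtrsim(1+V)^{-1/2}$ on $\mathcal M$
for every $i$, and Lemma~\ref{lem:Sphere} gives \eqref{eq:Nu}.

Let $\Omega=\sum_i(1-b_i^2)F_i(b)^2$. Expanding the square in $\beta^2$,
and using $B_i(y)^2=I$ and \eqref{eq:D}, we find
\begin{equation}
 \beta^2=\E\Omega-\kappa^2+2\kappa\Delta. \label{eq:Identity}
\end{equation}
We need two bounds on $\Omega$, which are analogues for counts of the
$2/\pi$ theorem for Boolean functions~\cite{KKMO07}:
\begin{align}
 \Omega&\le\kappa^2+C'(1+V)^{-1},\label{eq:O1}\\
 \Omega&\le\kappa^2-c'(F-\half)^2+C'(1+V)^{-1/2},\label{eq:O2}
\end{align}
with absolute $c',C'>0$. Inserted in \eqref{eq:Identity}, they give
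\eqref{eq:Beta} and \eqref{eq:Alpha}. Since $\Omega\le V/4$, it is
enough to prove them for large $V$.

The characteristic function of $S_i$ at $2t$ has modulus
$\prod_{j\ne i}(1-(1-b_j^2)\sin^2t)^{1/2}$. Fourier inversion and
Laplace's method give
\[
 F_i\le\frac1{2\pi}\int_{-\pi/2}^{\pi/2}e^{-\frac{V-1}2\sin^2t}\,dt
 =\frac\kappa{\sqrt V}\big(1+O(V^{-1})\big),
\]
which proves \eqref{eq:O1}.

For \eqref{eq:O2} we use the uniform local limit theorem
(see~\cite{Pitman97}): a sum of independent Bernoulli variables with
mean $m$ and variance $\sigma^2$ has mass
$\sigma^{-1}\phi((k-m)/\sigma)+O(\sigma^{-2})$ at each integer $k$, with
an absolute constant. Put $t=(N+\sum_ib_i-2L)/\sqrt V$. This theorem and
the Berry--Esseen theorem give
\[
 \sqrt VF_i=\phi(t)+O(V^{-1/2}),\quad F=\Phi(t)+O(V^{-1/2}).
\]
Thus $\Omega=\phi(t)^2+O(V^{-1/2})$. Finally,
$(\Phi(t)-\half)^2\lesssim\min(t^2,1)\lesssim\kappa^2-\phi(t)^2$.
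\end{IEEEproof}

These estimates are useful only where $V$ is large. We cannot simply
condition on $V$, because it does not commute with $D$. We use a gradual
cutoff instead, as in the IMS localization formula for Schr\"odinger
operators~\cite{CFKS87}.

\begin{lemma} \label{lem:Local}
For every $L$-out-of-$N$ rule and every integer $K\ge1$,
\[
 \P\{V\le K\}\lesssim K^2\Delta+K^{-1/2}\nu.
\]
\end{lemma}
\begin{IEEEproof}
Since $\P(\mathcal M^c)\le16\alpha^2$, \eqref{eq:Nu} and \eqref{eq:Log}
give $\nu\lesssim\alpha^2+\beta^2\lesssim\sqrt\Delta$. This holds for
every unit vector. Consequently every vector $\xi$ in the spectral
subspace $\{V<2K\}$ of $\sum_i(I-\Bbar_i^2)$ satisfies
\begin{equation}
 \langle\xi,D\xi\rangle\gtrsim\|\xi\|^2/K. \label{eq:Gap}
\end{equation}

Let $\psi_j$ be the component of $\psi$ in $\{j\le V<j+1\}$. The $i$th
summand in \eqref{eq:D} preserves $b_{-i}$, so by \eqref{eq:V} it
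changes $V$ by at most 1. Hence $\langle\psi_j,D\psi_k\rangle=0$ when
$|j-k|\ge2$. Let $t_j$ equal 1 for $j\le K$, equal 0 for $j\ge2K$, and
be linear in between. Put $\xi=\sum_jt_j\psi_j$ and
$\xi'=\sum_jt_j^2\psi_j$. Then
\begin{align*}
 \langle\xi,D\xi\rangle
 &=\re\langle\xi',D\psi\rangle
 -\sum_j(t_j-t_{j+1})^2\re\langle\psi_j,D\psi_{j+1}\rangle\\
 &\le\|\xi\|\sqrt\Delta+K^{-2}\,\P\{V<2K+1\},
\end{align*}
where we used $0\le D\le I$. The last probability is at most
$\sqrt{2K+2}\,\nu$. Comparing with \eqref{eq:Gap} gives
$\|\xi\|^2\lesssim K^2\Delta+K^{-1/2}\nu$. Since
$\|\xi\|^2\ge\P\{V\le K\}$, the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:Rate}]
We have $\E(1+V)^{-1}\le\P\{V\le K\}+K^{-1/2}\nu$. So \eqref{eq:Beta}
and Lemma~\ref{lem:Local} give
\begin{equation}
 \beta^2\lesssim K^2\Delta+K^{-1/2}\nu. \label{eq:Beta2}
\end{equation}
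The contribution of $\mathcal M^c$ to $\nu$ is at most
$\P\{V\le K\}+16K^{-1/2}\alpha^2$. For the contribution of $\mathcal M$,
use \eqref{eq:Nu} and
\[
 \alpha(\beta+N^{-1/2})\le K^{-1/4}\alpha^2+K^{1/4}(\beta^2+N^{-1}).
\]
Substituting \eqref{eq:Alpha}, \eqref{eq:Beta2}, and
Lemma~\ref{lem:Local}, we obtain
\[
 \nu\lesssim K^{-1/4}\nu+K^{9/4}(\Delta+N^{-1}).
\]
The hidden constant does not depend on $K$. Taking $K$ to be a large
absolute constant gives $\nu\lesssim\Delta+N^{-1}$. Now
Lemma~\ref{lem:Sphere}, \eqref{eq:Alpha}, and \eqref{eq:Beta2} give
\[
 N^{-1/3}\lesssim\alpha^2+\beta^2\lesssim\Delta+N^{-1}.
\]
Thus $\Delta\gtrsim N^{-1/3}$ for large $N$, whatever the quota,
dimensions, state, and measurements. The result follows from
\eqref{eq:Excess}.
\end{IEEEproof}

Equal weights were needed only to remove the logarithm. Weighted votes
and multi-tier elections can therefore offer little more than simple
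majority does.

\begin{corollary}
In the setting of Theorem~\ref{thm:Rate}, entangled secret voting with
any monotone fusion rule has $R-\Phi(-d/2)\ge cN^{-1/3}/\log N$ for all
large $N$, where $c>0$ depends only on $d$.
\end{corollary}
\begin{IEEEproof}
Combine \eqref{eq:Excess} and \eqref{eq:Log}.
\end{IEEEproof}

\section{Conclusion} \label{sec:Conclusion}

A classical team cannot improve its error exponent by announcing its
votes one at a time. For every regular signal model, it can improve the
exponent while keeping them secret, provided that its members share
entanglement. With weak Gaussian signals, a plain majority count comes
within order $N^{-1/3}$ of the pooled decision, and no quota comes
closer.

Rhim and Goyal~\cite{RG12} explain the value of secrecy by the wish to
spend each agent's single bit entirely on her own signal. Entangled
ballots work differently. In the scheme of Theorem~\ref{thm:Rate}, an
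agent with signal $y$ votes $+1$ with probability
$\half+O(N^{-1/6}|y|)$, so her ballot alone says almost nothing. The
randomness of the ballots cancels in the count, and what remains is
nearly proportional to the sum of the signals. Inequality
\eqref{eq:Pivot} limits this cancellation and is the source of the
exponent $1/3$.

We have not determined $\Eent$ at a fixed SNR, and we do not claim that
Theorem~\ref{thm:Mean} is tight. The leading constant in
Theorem~\ref{thm:Rate} is also open, as is its extension to unequally
weighted errors and to a prescribed supermajority.

\end{document}
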